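# A Short Proof of Approachability by Directional Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of the theorem of Hart and Mas-Colell [2001] that strategies guided by a continuous and integrable field of separating directions approach a convex set. One inequality for the nearest-point projection turns the potential into a generalized distance, and one supermartingale shows that this distance tends to zero, almost surely and uniformly. We also show that the theorem, as originally worded, needs a correction: it fails for an unbounded set in $\mathbb{R}^3$. We prove it under the compactness property that the original proof takes for granted. This property is automatic for compact sets, cones and polyhedra, and so in all the applications to regrets. Alternatively, a natural tightening of the strategies makes the theorem true for every approachable closed convex set.

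*Keywords:* approachability, directional mapping, potential, regret, support function.

*Journal of Economic Literature Classification:* C7, C6.

## 1. Introduction

Suppose that a player in a repeated game receives vector payoffs and wants their average to converge to a closed convex set $\mathcal{C}$. Blackwell [1956] showed that, if this can be guaranteed at all, it suffices to control in each period the expected payoff in a single direction: the one from the nearest point of $\mathcal{C}$ to the current average. The main theorem of Hart and Mas-Colell [2001, Theorem 2.1], henceforth HM, allows any continuous field of directions that separates the average from $\mathcal{C}$ and derives from a Lipschitz potential $P$. It is the source of their class of Hannan-consistent strategies. (We refer throughout to the version of HM dated December 26, 1999.)

The difficulty is that $P$ is not assumed to measure the distance to $\mathcal{C}$. It need not be convex, and it is not given to be constant on the boundary of $\mathcal{C}$. HM prove constancy on each component of the boundary in five steps, which involve constructing paths on the boundary and classifying the convex sets whose boundary is disconnected. The later treatments that we know start from better-behaved potentials. Cesa-Bianchi and Lugosi [2003] obtain finite-time bounds for twice differentiable potentials of additive form. Benaïm, Hofbauer and Sorin [2006] take a smooth non-negative potential that vanishes exactly on the target, and apply their theory of stochastic approximation for differential inclusions.

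Our proof rests on one observation. If $\pi$ is the nearest-point projection onto $\mathcal{C}$, then outside $\mathcal{C}$ the increments of $P\circ\pi$ are of second order. Hence $P-P\circ\pi$ has the same gradient as $P$ there, and it vanishes on $\mathcal{C}$ by construction.

The other ingredients are borrowed. Monotonicity of $P$ along segments leaving $\mathcal{C}$, and truncation at a level $\varepsilon$, both appear in HM. The final recursion is modeled on Blackwell's, and its conversion into a supermartingale is standard (see Perchet [2014, proof of Theorem 1.1]).

A qualification is needed, because the statement in HM is false as worded. Its proof asserts that a certain positive function attains its minimum on a compact set, but that function is only upper semicontinuous. We therefore make the required lower bound explicit. Our theorem covers every case in which the original proof is valid, with the same conclusions, and an example shows that the bound cannot simply be omitted.

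Section 2 contains the theorem, its proof and the counterexample. Section 3 recovers the result of HM on regrets, with no change in its statement. Section 4 compares the two proofs.

## 2. The Approachability Problem

### 2.1. Model and Main Theorem

Player $i$ and an opponent $-i$ have finite action sets $S^i$ and $S^{-i}$. The payoff function $A:S^i\times S^{-i}\to\mathbb{R}^m$ is extended to mixed actions by taking expectations, and $K$ denotes the closed convex hull of its range. In period $t=1,2,\dots$, after the history $h_{t-1}$, player $i$ uses a mixed action $\sigma^i_t\in\Delta(S^i)$, the opponent moves simultaneously, and a payoff $a_t$ results. The average payoff is $\bar a_t:=(1/t)\sum_{\tau\le t}a_\tau\in K$.

Let $\mathcal{C}\subset\mathbb{R}^m$ be non-empty, closed and convex. Write $\pi(x)$ for the point of $\mathcal{C}$ nearest to $x$ in the Euclidean norm, and put
$$d(x):=\|x-\pi(x)\|,\qquad w(\lambda):=\sup_{y\in\mathcal{C}}\lambda\cdot y,\qquad [z]_+:=\max\{z,0\}.$$
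Recall that $\pi$ is 1-Lipschitz and that $(x-\pi(x))\cdot(y-\pi(x))\le0$ for all $y\in\mathcal{C}$. We assume that $\mathcal{C}$ is *approachable*: some strategy of $i$ yields $d(\bar a_t)\to0$ almost surely against every strategy of $-i$. In particular $\mathcal{C}\cap K$ is non-empty, and we denote its support function by $w_K$.

Given a *directional mapping* $\Lambda:\mathbb{R}^m\setminus\mathcal{C}\to\mathbb{R}^m$, a *$\Lambda$-strategy* is a strategy of $i$ such that, whenever $x=\bar a_{t-1}\notin\mathcal{C}$,
$$\Lambda(x)\cdot A(\sigma^i_t,s^{-i})\le w(\Lambda(x))\quad\text{for all }s^{-i}\in S^{-i}.\tag{2.1}$$
The three conditions of HM are the following.

**(D1)** $\Lambda$ is continuous.

**(D2)** There are a Lipschitz function $P:\mathbb{R}^m\to\mathbb{R}$, the *potential*, and a continuous function $\phi:\mathbb{R}^m\setminus\mathcal{C}\to(0,\infty)$ such that $\nabla P=\phi\Lambda$ almost everywhere outside $\mathcal{C}$.

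**(D3)** The *gap* $g(x):=\Lambda(x)\cdot x-w(\Lambda(x))$ is positive for all $x\notin\mathcal{C}$.

**Theorem 2.1.** *Let $\Lambda$ satisfy (D1)–(D3), and let player $i$ use a $\Lambda$-strategy. Assume at least one of the following:*

**(G1)** *The gap $g$ is bounded away from zero on each compact subset of $K\setminus\mathcal{C}$.*

**(G2)** *The strategy satisfies (2.1) with $w_K$ in place of $w$.*

*Then $d(\bar a_t)\to0$ almost surely against every strategy of $-i$. Moreover, $E[d(\bar a_t)]\to0$ uniformly over the strategies of $-i$.*

The statement in HM has neither (G1) nor (G2). Before the proof, we explain how little these conditions ask.

**Remarks.**

1. *The original proof uses (G1).* Inequality (2.6) of HM asserts a positive lower bound, on compact sets away from $\mathcal{C}$, for the product of $g$ and a continuous positive function. It is deduced there from (D3). Example 2.3 below shows that it does not follow.

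2. *(G1) is automatic when $\mathcal{C}$ is the sum of a compact convex set and a closed convex cone.* This includes all compact sets, cones and polyhedra. Indeed, by (D3), $\Lambda$ takes its values in $B:=\{\lambda\ne0:w(\lambda)<\infty\}$. Whenever $w$ is continuous relative to $B$, the gap is continuous and positive, so (G1) holds. In the present case $w$ coincides on $B$ with the support function of the compact summand, which is continuous.

3. *(G1) is automatic when $m\le2$.* A lower semicontinuous convex function on a line is continuous relative to the interval where it is finite (Rockafellar [1970, Theorem 10.2]). By positive homogeneity, $w$ is then continuous relative to $B$.

4. *(G1) is automatic when $P$ is convex and $\mathcal{C}=\{P\le c\}$ for a constant $c$.* In this case $\phi(x)g(x)\ge P(x)-c$, by the gradient inequality. This covers Blackwell's strategy, and every smooth distance function derived from a norm, for arbitrary $\mathcal{C}$.

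5. *Strategies satisfying (G2) exist for every approachable $\mathcal{C}$ and every $\Lambda$.* The averages lie in the compact set $K$, so $\mathcal{C}\cap K$ is approachable as well (cf. Perchet [2014, Corollary 1.1]). By Blackwell's [1956] characterization, for every $\lambda$ there is then a $\sigma^i$ with $\lambda\cdot A(\sigma^i,s^{-i})\le w_K(\lambda)$ for all $s^{-i}$. In particular, (G2) holds if $\sigma^i_t$ minimizes $\max_{s^{-i}}\Lambda(\bar a_{t-1})\cdot A(\sigma^i,s^{-i})$.

6. The proof uses the finiteness of the action sets only through the compactness of $K$. As in HM, it applies to any bounded measurable payoff function.

### 2.2. Proof of Theorem 2.1

A Lipschitz function whose gradient agrees almost everywhere on an open set with a continuous field is continuously differentiable there, with that field as its gradient. (Its mollifications and their gradients converge locally uniformly.) Thus $\nabla P=\phi\Lambda$ everywhere outside $\mathcal{C}$, and (D3) gives
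$$\nabla P(x)\cdot(x-y)>0\quad\text{for all }x\notin\mathcal{C}\text{ and }y\in\mathcal{C}.\tag{2.2}$$
We need one auxiliary result.

**Lemma 2.2.** *The Lipschitz function $V:=P-P\circ\pi$ vanishes on $\mathcal{C}$. Outside $\mathcal{C}$ it is positive and differentiable, with $\nabla V=\phi\Lambda$.*

**Proof.** The first assertion is clear. Let $x\notin\mathcal{C}$ and $y:=\pi(x)$. The open half-space
$$\mathcal{H}:=\{z:(x-y)\cdot(z-y)>0\}$$
is disjoint from $\mathcal{C}$. For $z\in\mathcal{H}$, the segment $(y,z]$ lies in $\mathcal{H}$, and $P$ increases strictly along it by (2.2). So $P>P(y)$ throughout $\mathcal{H}$. Since $x\in\mathcal{H}$, this gives $V(x)>0$.

Now let $x'\notin\mathcal{C}$ and $y':=\pi(x')$. Since $(x'-y')\cdot(y-y')\le0$,
$$(x-y)\cdot(y-y')\le(x-x')\cdot(y-y')-\|y-y'\|^2\le\|x-x'\|^2 .$$
The left-hand side equals $d(x)\operatorname{dist}(y',\mathcal{H})$. If $L$ is a Lipschitz constant of $P$, then $P>P(y)$ on $\mathcal{H}$ yields
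$$P(y)-P(y')\le L\operatorname{dist}(y',\mathcal{H})\le \frac{L\,\|x-x'\|^2}{d(x)}.$$
Exchanging $x$ and $x'$, we obtain
$$|P(\pi(x))-P(\pi(x'))|\le\frac{L\,\|x-x'\|^2}{\min\{d(x),d(x')\}}.\tag{2.3}$$
Hence $P\circ\pi$ has derivative zero at every $x\notin\mathcal{C}$. ∎

**Proof of Theorem 2.1.** Put $\xi_t:=V(\bar a_t)-V(\bar a_{t-1})$. Since $\bar a_t-\bar a_{t-1}=(a_t-\bar a_{t-1})/t$, there is a constant $c>0$ such that $|\xi_t|\le c/t$ for all $t\ge2$, and $V\le c$ on $K$.

Fix $\varepsilon>0$. The set $F:=\{x\in K:V(x)\ge\varepsilon\}$ is compact and disjoint from $\mathcal{C}$. There is a $\delta>0$ such that
$$\nabla V(x)\cdot\big(E[a_t\mid h_{t-1}]-x\big)\le-2\delta\quad\text{whenever }x=\bar a_{t-1}\in F.$$
Indeed, by (2.1) the left-hand side is at most $-\phi(x)g(x)$, which suffices under (G1). Under (G2) we may replace $g(x)$ by $\Lambda(x)\cdot x-w_K(\Lambda(x))$, which is continuous and at least $g(x)>0$.

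As $\nabla V$ is uniformly continuous on a neighborhood of $F$, we have $\xi_t=(1/t)\nabla V(x)\cdot(a_t-x)+o(1/t)$, uniformly in $x=\bar a_{t-1}\in F$ and $a_t\in K$. So there is a $T\ge1$, independent of the strategy of $-i$, such that
$$E[\xi_t\mid h_{t-1}]\le-\delta/t\quad\text{whenever }t>T\text{ and }\bar a_{t-1}\in F.\tag{2.4}$$

Let $W_t:=[V(\bar a_t)-\varepsilon]_+\in[0,c]$. Then $W_t\le|W_{t-1}+\xi_t|$, and $W_{t-1}=0$ unless $\bar a_{t-1}\in F$. Squaring and using (2.4), we get for $t>T$
$$E[W_t^2\mid h_{t-1}]\le W_{t-1}^2-\frac{2\delta}{t}W_{t-1}+\frac{c^2}{t^2}\le\Big(1-\frac{\alpha}{t}\Big)W_{t-1}^2+\frac{c^2}{t^2},$$
where $\alpha:=\min\{2\delta/c,\,1/2\}$. Since $\frac1{t^2}+\frac2t\le\big(1-\frac1{2t}\big)\frac2{t-1}$, the variables $Y_t:=W_t^2+2c^2/t$ satisfy
$$E[Y_t\mid h_{t-1}]\le\Big(1-\frac{\alpha}{t}\Big)Y_{t-1}\quad\text{for }t>T.\tag{2.5}$$
Thus $(Y_t)_{t\ge T}$ is a non-negative supermartingale, and
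$$E[Y_t]\le3c^2\prod_{\tau=T+1}^{t}\Big(1-\frac{\alpha}{\tau}\Big)\longrightarrow0 .$$
It therefore converges almost surely, and its limit is $0$ by Fatou's lemma.

Now $0\le V(\bar a_t)\le\varepsilon+\sqrt{Y_t}$, and $\varepsilon$ is arbitrary. So $V(\bar a_t)\to0$ almost surely, and also in expectation uniformly over the strategies of $-i$. Finally, for each $\eta>0$ the function $V$ is bounded away from zero on $K\cap\{d\ge\eta\}$, so $d\le\eta+M_\eta V$ on $K$ for some constant $M_\eta$. Both conclusions pass from $V$ to $d$. ∎

**Remark.** It is enough that $P$ be locally Lipschitz. When $x$ and $x'$ range over a bounded set, so do $y$, $y'$ and the point of the closure of $\mathcal{H}$ nearest to $y'$, and hence (2.3) holds locally. The rest of the proof uses the Lipschitz property of $V$ only on $K$.

### 2.3. A Counterexample

We now show that (D1)–(D3) alone do not make every $\Lambda$-strategy approach $\mathcal{C}$. By Remark 3, three dimensions are needed.

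**Example 2.3.** *The role of (G1) and (G2).*

For $x\in\mathbb{R}^3$ let
$$r(x):=\sqrt{x_1^2+x_2^2+([1-x_2]_+)^2}\;-\;x_2 .$$
The function $r$ is non-negative and 3-Lipschitz. It is convex, because the root is the Euclidean norm of a vector of non-negative convex functions. It is continuously differentiable, because the expression under the root is continuously differentiable and positive. Put
$$\mathcal{C}:=\{x:r(x)\le1,\ x_3\le0\},\qquad \Lambda(x):=\nabla d(x)+d(x)\nabla r(x)\quad\text{for }x\notin\mathcal{C}.$$
The set $\mathcal{C}$ is closed and convex, and it contains the origin. We check the three conditions.

- **(D1)** holds, since $\nabla d(x)=(x-\pi(x))/d(x)$ is continuous outside $\mathcal{C}$.

- **(D2)** holds with $P:=\log(1+d\,e^{r})$, whose gradient outside $\mathcal{C}$ is $\Lambda/(d+e^{-r})$. To see that $P$ is Lipschitz, note that $\|\Lambda\|\le1+3d$ and $r\le1+3d$. The latter gives $d+e^{-r}\ge e^{-4}$ (consider $d\le1$ and $d>1$ separately). So $\|\nabla P\|\le e^4+3$ outside $\mathcal{C}$, while $P$ is continuous and vanishes on $\mathcal{C}$.

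- **(D3)** follows from convexity. For $x\notin\mathcal{C}$ and $y\in\mathcal{C}$,
$$\nabla d(x)\cdot(x-y)\ge d(x),\qquad\nabla r(x)\cdot(x-y)\ge r(x)-1 .$$
Hence $g(x)\ge d(x)r(x)$, which is positive if $r(x)>0$. If $r(x)=0$, then $x$ minimizes $r$, so $\nabla r(x)=0$ and $g(x)\ge d(x)>0$.

Let the opponent have a single action, and let player $i$ have three:

| Action | Payoff |
|---|---|
| R1 | $(1,1,1)$ |
| R2 | $(0,1,1)$ |
| R3 | $(0,0,0)$ |

The payoff of R3 lies in $\mathcal{C}$. Therefore $\mathcal{C}$ is approachable, and R3 always satisfies (2.1). Consider the strategy that plays R1 in the first period (where there is no requirement), R2 whenever the current average is $(u,1,1)$ with $0<u\le1$, and R3 otherwise.

To verify that this is a $\Lambda$-strategy, let $x=(u,1,1)$ with $0<u\le1$, and put $\rho:=\sqrt{1+u^2}$. Then $r(x)=\rho-1\in(0,1)$, so $\pi(x)=(u,1,0)$, $d(x)=1$, and
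$$\Lambda(x)=\Big(\frac u\rho,\ \frac1\rho-1,\ 1\Big).$$
The point $y:=(u,1,0)/(\rho-1)$ has $y_2>1$ and $r(y)=1$, so it lies in $\mathcal{C}$. Therefore
$$\Lambda(x)\cdot(0,1,1)=\frac1\rho<1=\Lambda(x)\cdot y\le w(\Lambda(x)),$$
and R2 satisfies (2.1) at $x$.

This $\Lambda$-strategy produces $\bar a_t=(1/t,1,1)$. Hence $d(\bar a_t)=1$ for all $t$, and $\mathcal{C}$ is not approached.

The cause is a discontinuity of the gap. For $0<u\le1$ we have $g(u,1,1)=\sqrt{1+u^2}-1$, which tends to $0$ with $u$, whereas $g(0,1,1)=1$. The supporting point $y$ escapes to infinity as $u\to0$, and this is what (G2) prevents.

## 3. Regrets

Let player $i$ have a scalar payoff function $u^i$ in a finite game. Define the vector payoff
$$A(s^i,s^{-i}):=\big(u^i(k,s^{-i})-u^i(s^i,s^{-i})\big)_{k\in S^i},$$
so that $\bar a_t$ is the vector of *regrets*. A strategy is *Hannan-consistent* if it guarantees that $\bar a_t$ approaches the non-positive orthant $\mathcal{C}:=\mathbb{R}^{S^i}_-$. Since this set is a cone, Theorem 3.3 of HM needs no correction.

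**Corollary 3.1** (Hart and Mas-Colell). *Let $\sigma^i:\mathbb{R}^{S^i}\to\Delta(S^i)$, and let $P:\mathbb{R}^{S^i}\to\mathbb{R}$ be continuously differentiable. Suppose that, for every $x\notin\mathbb{R}^{S^i}_-$, the vector $\sigma^i(x)$ is a positive multiple of $\nabla P(x)$ and $\sigma^i(x)\cdot x>0$. Then the strategy $\sigma^i_t=\sigma^i(\bar a_{t-1})$ is Hannan-consistent.*

**Proof.** Take $\Lambda:=\nabla P$. Outside $\mathcal{C}$ we have $\Lambda\ge0$, so $w(\Lambda(x))=0$ and $g(x)=\nabla P(x)\cdot x$ is continuous and positive. Thus (D1), (D3) and (G1) hold, and (D2) holds with a locally Lipschitz potential. For every $\sigma\in\Delta(S^i)$ and every $s^{-i}$,
$$\sigma\cdot A(\sigma,s^{-i})=u^i(\sigma,s^{-i})-u^i(\sigma,s^{-i})=0,$$
which gives (2.1). Apply Theorem 2.1 and the Remark that follows its proof. ∎

The application in HM to conditional regrets and correlated equilibria also has an orthant as its target, and is likewise unaffected.

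## 4. Discussion

We end by indicating where the work is saved.

1. *The geometric step.* Inequality (2.3) replaces the five-step Lemma 2.3 of HM. No path on the boundary is constructed, and no limit of gradients is taken. Because we subtract the function $P\circ\pi$ rather than a constant, it does not matter whether the boundary of $\mathcal{C}$ is connected.

2. *The probabilistic step.* HM transform the potential twice, the second time by a high power that depends on $\varepsilon$, in order to obtain the contraction factor $1-1/t$. They then apply a strong law for dependent variables. In (2.5), any factor $1-\alpha/t$ with $\alpha>0$ will do. The Taylor remainder has already been absorbed by the drift in (2.4), so a single supermartingale gives both almost sure and uniform convergence, with no use of second derivatives or of continuous-time dynamics.
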